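# Classification of unions of subspaces with oblivious dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fawzi and Frossard showed that ℓ₁ sparse coding followed by a linear classifier separates two unions of disjoint subspaces. Their dictionary is built from the subspaces and is exponentially large in their dimension. We ask how many atoms are needed when the dictionary is drawn independently of the subspaces. Consider $L$ subspaces of dimension at most $\delta$ in $\mathbb R^n$, with the angle between the classes bounded below by a constant and $n\ge C(\delta\log n+\log L)$. We prove that $\exp(O(\sqrt{\delta\log(Ln)}+\log(Ln)))$ Gaussian atoms make the two entire unions linearly separable with high probability. For all polynomially conditioned dictionaries, we prove a matching lower bound, up to the constant in the exponent, once $L$ exceeds a fixed power of $n$. No margin is assumed. Consequently, there are instances on which a rectifier needs only polynomially many Gaussian atoms, whereas ℓ₁ coding needs $\exp(\Theta(\sqrt{\delta\log\delta}))$.**

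## I. Introduction

Many recognition systems compute a sparse code of the input and pass it to a linear classifier. A common explanation of their success is that sparse codes tend to be linearly separable. Fawzi and Frossard [1] examined this explanation for data on unions of subspaces. For $L$ disjoint subspaces of dimension at most $\delta$, whose principal angles have cosines at most $\kappa$, they obtained separable ℓ₁ codes with about $L\,(1+2(\sqrt\delta+1)/(1-\kappa))^{\delta}$ atoms.

The architecture of [1] is intended for unknown subspaces, but its atoms are placed on those subspaces. The result therefore leaves open how much of the separation comes from sparse coding and how much from the choice of atoms. Coates and Ng [2] found experimentally that sparse coding performs well even with random atoms.

We study *oblivious* dictionaries, which are drawn without looking at the subspaces. Only the linear classifier adapts to the data. For fixed $\kappa$ and $n\ge C_\kappa(\delta\log n+\log L)$, we show that a Gaussian dictionary with $N$ atoms succeeds for
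$$\log N=O_\kappa\big(\sqrt{\delta\log(Ln)}+\log(Ln)\big).$$
When $\log(Ln)=o(\delta)$, this removes from the classification result of [1] both the exponential size and the dependence of the dictionary on the subspaces.

Our main result is that this improvement is optimal among polynomially conditioned oblivious dictionaries, provided that $L$ exceeds a fixed power of $n$. The lower bound allows arbitrary real weights in the classifier. It reflects a limitation of ℓ₁ coding itself, since a rectifier can separate the same data with far fewer Gaussian atoms.

Section II states the problem. Section III treats the rectifier, which serves as a benchmark. Section IV proves the lower and upper bounds for ℓ₁ coding. Sections V and VI discuss earlier work and the remaining questions.

## II. Problem formulation

Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $\mathbb B$ for the unit ball of $\mathbb R^n$, $\omega$ for the uniform probability measure on its boundary, and $Z$ for a standard normal variable.

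An *instance* with parameters $(n,\delta,L,\kappa)$ consists of subspaces $\mathcal W_1,\dots,\mathcal W_L\subset\mathbb R^n$, of dimensions $1\le\delta_i\le\delta$, and labels $y_i\in\{-1,1\}$, both of which occur. Writing $P_i$ for the orthogonal projection onto $\mathcal W_i$, we require
$$\|P_iP_j\|\le\kappa<1\qquad\text{whenever }y_i\ne y_j.$$
Subspaces of the same class may intersect.

Let $D\in\mathbb R^{n\times N}$ have rank $n$. As in [1], its size is $N$, and each column is used with both signs. We call the columns of $[D,-D]$ atoms and define
$$f(x)=\arg\min_{c\ge0}\ \|c\|_1\quad\text{subject to}\quad x=[D,-D]c.$$
The coefficient of the atom $a$ is $f_a(x)$. If $K$ is the convex hull of the atoms, then $\|f(x)\|_1=\|x\|_K$, the norm with unit ball $K$.

We say that $D$ *separates* an instance if there is a vector $w$ such that, for all nonzero $x\in\mathcal W_i$ and all minimizers $f(x)$,
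$$w^Tf(x)>0\ \text{ if }y_i=1,\qquad w^Tf(x)\le0\ \text{ if }y_i=-1.\tag{1}$$
A bias term would add nothing, by positive homogeneity of $f$.

We measure conditioning by the ratio $R(D)$ of the circumradius of $K$ to its inradius. The inradius is at least $s_{\min}(D)/\sqrt N$. For atoms of equal norm, it follows that $R(D)\le\sqrt n\,s_{\max}(D)/s_{\min}(D)$. A *Gaussian dictionary* has independent standard normal entries. By standard singular value bounds [3], it satisfies $R(D)\le16\sqrt n$ with probability $1-e^{-\Omega(n)}$ whenever $4n\le N\le e^{2n}$.

**Problem 1.** *Let $N^*(n,\delta,L,\kappa)$ be the least $N$ for which some random $n\times N$ dictionary has the following property: for each fixed instance, with probability at least $1/2$, it separates that instance and satisfies $R(D)\le n$. How large is $N^*$?*

The subspace detection property used in [1] is unavailable here, because the atoms need not lie on the subspaces. We work directly with (1), using three standard facts.

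- The unit sphere of $\mathbb R^m$ has an $\epsilon$-net of size at most $(3/\epsilon)^m$ for $\epsilon\le1$ [3].
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [3].
- Gaussian hypercontractivity [4] gives $\mathbb E[\phi(X)\phi(X')]\le\|\phi\|_{1+|\rho|}^2$ for $\rho$-correlated standard Gaussian vectors. It also gives $\|v\|_4\le3^q\|v\|_2$ for polynomials $v$ of degree at most $2q$.

## III. The rectifier mapping

The rectifier uses the features $\max(0,\langle a,x\rangle)$ in place of $f_a(x)$. A standard random feature argument gives the following benchmark.

**Theorem 1.** *Fix an instance and an integer $q\ge1$ with $\kappa^{2q}\le1/(2L)$. If $N\ge10^6L^4(12\delta)^{2q+1}$, then the rectifier features of a Gaussian dictionary linearly separate the instance with probability at least $0.99$.*

*Proof:* Let $H_{2q}$ be the Hermite polynomial of degree $2q$ with unit Gaussian $L^2$ norm. For unit vectors $x,u$ and a standard Gaussian vector $a$,
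$$\mathbb E\big[|\langle a,x\rangle|\,H_{2q}(\langle a,u\rangle)\big]=\alpha\langle x,u\rangle^{2q},\qquad \alpha=\mathbb E[|Z|H_{2q}(Z)].$$
Two integrations by parts give $|\alpha|=\sqrt{2/\pi}\,(2q-3)!!/\sqrt{(2q)!}\ge4^{-q}$.

If $u_i$ is uniform on the unit sphere of $\mathcal W_i$, then $\mathbb E\langle x,u_i\rangle^{2q}=\beta_i|P_ix|^{2q}$, where $\beta_i\ge\delta^{-q}$ by Jensen's inequality. Set
$$v(a)=\sum_i\frac{y_i}{\alpha\beta_i}\,\mathbb E_{u_i}H_{2q}(\langle a,u_i\rangle).$$
Then $\|v\|_4\le L(12\delta)^q$ and $\mathbb E[v(a)|\langle a,x\rangle|]=\sum_iy_i|P_ix|^{2q}$. On the unit sphere of $\mathcal W_i$, this sum has sign $y_i$ and absolute value at least $1/2$.

Replace the expectation by the average over the columns of $D$. This average is a linear function of the rectifier features. Symmetrization and the contraction inequality [5, Lemma 6.3 and Theorem 4.12] bound its expected maximal error on the unit sphere of $\mathcal W_i$ by
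$$4N^{-1/2}\big(\mathbb E[v(a)^2|P_ia|^2]\big)^{1/2}\le6L(12\delta)^q\sqrt{\delta/N}.$$
These $L$ bounds sum to at most $1/200$. By Markov's inequality, all errors are below $1/2$ with probability at least $0.99$. ∎

For fixed $\kappa$, the rectifier therefore needs only $\exp(O(\log L\,\log(2\delta)))$ atoms.

## IV. The ℓ₁ sparse coding mapping

### A. Lower bound

A *random configuration* consists of $L$ independent, uniformly distributed subspaces of dimension $\delta$. The first $\lfloor L/2\rfloor$ have label $1$ and the others have label $-1$. Using $1/4$-nets and the spherical cap bound $\omega\{x_1>t\}\le e^{-nt^2/2}$, we obtain
$$\mathbb P\Big(\max_{i\ne j}\|P_iP_j\|>\kappa\Big)\le L^2\,12^{2\delta}e^{-n\kappa^2/8}.\tag{2}$$
These subspaces are thus nearly orthogonal when $n\gg\delta+\log L$.

**Theorem 2.** *Let $D\in\mathbb R^{n\times N}$ be any dictionary with $R(D)\le R$. Suppose that*
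$$L\ge(4nR)^{50},\qquad \log N\le\frac{\sqrt{\delta\log L}+\log L}{500}.$$
*Then $D$ separates a random configuration with probability at most $e^{-n}$.*

We will show that, after a small part of the data is removed, the two classes have nearly the same feature averages. This alone excludes only classifiers with a large margin. The first lemma below lets us exclude all classifiers, by recovering each weight stably from the decision function.

*Proof:* Scale $D$ so that its longest atom has norm one. Then $\sum_af_a(x)\le R$ on the unit sphere.

Triangulate $\partial K$ without adding vertices. On the cone over each simplex, let $f(x)$ be the coordinates of $x$ in the $n$ atoms of that simplex. This is an ℓ₁ minimizer, and we use no other. Call the intersection of such a cone with the sphere a *cell*. Cell boundaries are almost surely null for all measures below, and we ignore them.

Let $U_{ab}$ be the union of the cells that use both atoms $a$ and $b$. Put $U_a=U_{aa}$, $p_{ab}=\omega(U_{ab})$ and $p_a=p_{aa}$. Each cell uses $n$ atoms, so
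$$\sum_bp_{ab}=np_a,\qquad\sum_ap_a=n.\tag{3}$$
Define
$$\psi_a(x)=\mathbf 1_{U_a}(x)\big((n+1)f_a(x)\langle a,x\rangle-1\big).$$
We have $|\psi_a|\le B:=3nR$.

**Lemma 1.** *If the cell $\sigma$ uses the atom $a$, then for every $g=\sum_bw_bf_b$,*
$$\int_\sigma g\psi_a\,d\omega=w_a\int_\sigma f_a\,d\omega,\qquad \int_\sigma f_a\,d\omega\ge\frac{\omega(\sigma)}n.$$

*Proof:* Parametrize the cone by $x=\sum_bc_bb$, with $c\in\mathbb R_+^n$. The Jacobian is constant. For each polynomial $\phi$,
$$\int_{\mathbb R_+^n}\partial_{c_a}\big(c_a\phi(c)e^{-|x|^2/2}\big)\,dc=0,$$
because the boundary terms vanish.

Take $\phi=c_b$ and pass to polar coordinates. A standard Gaussian vector satisfies $\mathbb E|X|^3=(n+1)\mathbb E|X|$, so
$$(1+\mathbf 1_{a=b})\int_\sigma f_b\,d\omega=(n+1)\int_\sigma f_af_b\langle a,x\rangle\,d\omega.$$
This proves the identity. Taking $\phi=1$ gives $\omega(\sigma)=n\int_\sigma f_a\langle a,x\rangle\,d\omega$. The inequality follows because $\langle a,x\rangle\le1$. ∎

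Realize $\mathcal W_i$ as the range of an $n\times\delta$ standard Gaussian matrix $G_i$. For such a matrix $G$, let $\omega_G$ be the law of $Gu/|Gu|$, where $u$ is uniform on $\{\pm\delta^{-1/2}\}^\delta$. This measure lies on the range of $G$, and $\mathbb E\,\omega_G=\omega$.

**Lemma 2.** *If $\omega(U)=p=e^{-\ell}$, then*
$$\mathbb E\,\omega_G(U)^2\le2p^2\exp\big(2\min(\ell^2/\delta,\ell)\big).$$

*Proof:* For fixed $u,u'$, the vectors $Gu,Gu'$ have correlation $\rho=\langle u,u'\rangle$. By hypercontractivity, both lie in the cone over $U$ with probability at most $p^{2/(1+|\rho|)}\le p^2e^{2\ell|\rho|}$. For independent $u,u'$, the variable $\rho$ is an average of $\delta$ independent signs. Hence $\mathbb Ee^{2\ell|\rho|}\le\min(2e^{2\ell^2/\delta},e^{2\ell})$. ∎

Set
$$Q=L^{1/50}\ge4nR,\qquad\lambda=\log Q,\qquad T=Q^{16},\qquad\xi=Q^{-4}.$$
The hypothesis on $N$ implies $\log N\le(\sqrt{\delta\lambda}+\lambda)/10$.

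*Step 1: truncation.* Call a cell *heavy for $G$* if it uses atoms $a,b$, possibly equal, with $\omega_G(U_{ab})>Tp_{ab}$. Let
$$e(\sigma)=\mathbb E\big[\omega_G(\sigma)\,\mathbf 1\{\sigma\text{ is heavy for }G\}\big].$$
Put $p_0=1/(32N^2Q^2)$. Then $\ell_0=\log(1/p_0)\le0.2\sqrt{\delta\lambda}+5.2\lambda$. If $\delta\le16\lambda$, this is at most $6\lambda$. Otherwise it is at most $1.5\sqrt{\delta\lambda}$. In both cases, $\min(\ell_0^2/\delta,\ell_0)\le6\lambda$.

For $p_{ab}\ge p_0$, Lemma 2 therefore gives
$$\mathbb E\big[\omega_G(U_{ab})\mathbf 1\{\omega_G(U_{ab})>Tp_{ab}\}\big]\le\frac{\mathbb E\,\omega_G(U_{ab})^2}{Tp_{ab}}\le2Q^{-4}p_{ab}.$$
For the other pairs, the left side is at most $p_0$. Summing and using (3), we find
$$\sum_\sigma e(\sigma)\le2n^2Q^{-4}+4N^2p_0\le\tfrac14Q^{-2}.\tag{4}$$

*Step 2: pruning.* Discard every cell with $e(\sigma)>Q^{-2}\omega(\sigma)$. By (4), this removes measure at most $1/4$.

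Next, whenever the remaining cells that use an atom $a$ have total measure in $(0,p_a/(4n))$, discard them all. Repeat until no such atom is left. Each atom triggers this at most once, so (3) bounds the additional loss by $1/4$.

The union $\Omega$ of the remaining cells is nonempty and does not depend on the $G_i$. Call $a$ *surviving* if a remaining cell uses it. Every surviving atom satisfies
$$\tilde p_a:=\omega(\Omega\cap U_a)\ge p_a/(4n).\tag{5}$$

Let $\mu_i$ be the restriction of $\omega_{G_i}$ to the cells of $\Omega$ that are not heavy for $G_i$. These measures are independent and identically distributed, and $\mu_i(U_{ab})\le Tp_{ab}$ for every pair. Their mean $\bar\mu$ satisfies
$$\bar\mu\le\omega|_\Omega,\qquad(\omega|_\Omega-\bar\mu)(U_a)\le Q^{-2}\tilde p_a.\tag{6}$$

*Step 3: concentration.* Let $\mu^+$ and $\mu^-$ be the averages of the $\mu_i$ over the two classes. Each class has at least $L/3$ members. Write $\mu(\phi)$ for $\int\phi\,d\mu$.

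The functions $\mathbf 1_{U_a}f_b$ and $\psi_af_b$ vanish outside $U_{ab}$ and are bounded by $BR$. Their $\mu_i$-integrals are thus bounded in absolute value by $BRTp_{ab}$. By Hoeffding's inequality,
$$|\mu^\pm(\phi)-\bar\mu(\phi)|\le\xi p_{ab}\quad\text{for all }a,b\text{ and }\phi\in\{\mathbf 1_{U_a}f_b,\ \psi_af_b\},\tag{7}$$
except with probability at most
$$32N^2\exp\Big(-\frac{L\xi^2}{6B^2R^2T^2}\Big)\le32N^2e^{-Q^6}\le e^{-n}.$$
Here we used $6B^2R^2\le Q^4$ and $\log N\le Q/5$.

*Step 4: the largest weight.* Assume (7), and suppose that $g=w^Tf$ satisfies (1). Choose a surviving atom $a$ with $|w_a|$ maximal. Only surviving atoms contribute on $\Omega$, so $|g|\le R|w_a|$ there.

We have $g>0$ on the support of $\mu^+$ and $g\le0$ on the support of $\mu^-$. By (7) and (3),
$$\int_{U_a}|g|\,d\mu^+\le\int_{U_a}g\,d(\mu^+-\mu^-)\le2\xi n|w_a|p_a.$$
Using $|\psi_a|\le B$, then (7) and (5), we get
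$$|\bar\mu(g\psi_a)|\le(2B+1)\xi n|w_a|p_a\le12B\xi n^2|w_a|\tilde p_a.$$
Lemma 1 and (6) now yield
$$\frac{|w_a|\tilde p_a}{n}\le\Big|\int_\Omega g\psi_a\,d\omega\Big|\le\big(12B\xi n^2+BRQ^{-2}\big)|w_a|\tilde p_a.$$
However, $n(12B\xi n^2+BRQ^{-2})\le36/256+3/16<1$. Hence $w_a=0$, and $g$ vanishes on $\Omega$.

On the other hand, Lemma 1 and (5)–(7) give
$$\mu^+(f_a)\ge\tilde p_a\big(1/n-RQ^{-2}-4n\xi\big)>0.$$
So $\Omega$ contains a point with label $1$, which contradicts (1). ∎

### B. Existence of a dictionary of matching size

We now take a Gaussian dictionary. Give each atom the scores
$$\chi_i(a)=|P_ia|^2-\delta_i,$$
and let $w_a$ be the label of the subspace with the highest score, breaking ties by index. Note that $w_{-a}=w_a$.

**Theorem 3.** *For each $\kappa<1$ there is a constant $C_\kappa$ with the following property. Fix an instance, put $\Lambda=\log(Ln)$, and suppose that*
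$$n\ge C_\kappa(\delta\log n+\log L),\qquad C_\kappa\big(\sqrt{\delta\Lambda}+\Lambda\big)\le\log N\le2n.$$
*With probability at least $1-1/n$, a Gaussian dictionary satisfies $R(D)\le\sqrt n$ and*
$$y_i\,w^Tf(x)>0\qquad\text{for all }i\text{ and all }x\in\mathcal W_i\setminus\{0\}.$$

We will prove that every data point activates few atoms with the wrong label, and that so few atoms cannot carry half of its code.

*Proof:* Put
$$\epsilon=\frac{(1-\kappa)^2}{1000},\quad h=\sqrt{2\log N},\quad r=(1-\epsilon)h,\quad\bar r=\frac h{1-4\epsilon}+1,\quad s=\Big\lceil\frac n{100}\Big\rceil.$$
All inequalities below hold once $C_\kappa$ is large enough. In particular, $n$ and $h$ are large, $h\le2\sqrt n$, $\bar r\le1.01r$ and $s\le n/50$.

Almost surely, each facet of $K$ contains exactly $n$ atoms, which come from distinct columns. For $x\in\partial K$, the code is then unique and consists of the barycentric coordinates of $x$ in a facet containing it.

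Let $F(t)=\mathbb P(|Z|>t)$, and let $\varphi$ be the normal density. For $t\ge0$, we use the usual bounds
$$F(t)\le e^{-t^2/2},\qquad-F'(t)=2\varphi(t)\le(t+1)F(t).\tag{8}$$
Define $t_0$ by $NF(t_0)=n^2$. Since $NF(r+1)\ge2N\varphi(r+2)\ge N^{\epsilon/2}/2\ge n^2$, we have $r+1\le t_0\le h$. Fix an $n^{-2}$-net $\mathcal N$ of the unit sphere with at most $n^{3n}$ points.

**Lemma 3.** *With probability at least $1-4n^{-2}$, all atoms have norm at most $4\sqrt n$, and*
$$K\supset(t_0-1/n)\mathbb B,\qquad K\cap\mathcal W_i\subset(\bar r-1)\mathbb B\quad\text{for every }i.$$

*Proof:* The norm bound fails with probability at most $Ne^{-9n/2}\le n^{-2}$. Except with probability $n^{3n}e^{-n^2}\le n^{-2}$, each $u\in\mathcal N$ has an atom with $\langle a,u\rangle>t_0$. Since $4\sqrt n/n^2\le1/n$, these two events give the first inclusion.

The quantity $M=\int\max_a\langle a,u\rangle\,d\omega(u)$ is a 1-Lipschitz function of $D$, with mean at most $\sqrt{2\log(2N)}\le(1+\epsilon/2)h$. The event $E=\{M\le(1+\epsilon)h\}$ therefore fails with probability at most $e^{-\epsilon^2h^2/8}\le n^{-2}$. Urysohn's inequality [6] states that
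$$\int\|u\|_K^{-n}\,d\omega(u)=\frac{\operatorname{vol}K}{\operatorname{vol}\mathbb B}\le M^n.$$
By rotation invariance and Markov's inequality, each fixed unit vector $u$ satisfies
$$\mathbb P\big(E\text{ and }\|u\|_K^{-1}>(1+\epsilon)^2h\big)\le(1+\epsilon)^{-n}.$$
Apply this to an $\epsilon$-net of the unit sphere of each $\mathcal W_i$. The union bound costs $L(3/\epsilon)^\delta(1+\epsilon)^{-n}\le n^{-2}$. Since $K\supset r\mathbb B$, all unit vectors $x\in\mathcal W_i$ then satisfy
$$\|x\|_K\ge\frac1{(1+\epsilon)^2h}-\frac\epsilon r\ge\frac{1-4\epsilon}h.$$
This is the second inclusion. ∎

Call a facet *regular* if the distance from the origin to its hyperplane lies in $[r,\bar r-1]$. On the event of Lemma 3, every facet that meets some $\mathcal W_i$ is regular.

**Lemma 4.** *With probability at least $1-n^{-2}$, at every point where some $\mathcal W_i$ meets a regular facet, any $s$ barycentric coordinates sum to less than $1/2$.*

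*Proof:* Fix $i$ and put $m=n-\delta_i$. If the claim fails in a facet $\sigma$, then by linearity it fails at a vertex of $\sigma\cap\mathcal W_i$. That vertex is a basic solution of $m+1$ linear equations, so it lies in an $m$-dimensional face $\tau$ of $\sigma$.

Let $\tau^*\subset\tau$ be the set where some $s$ coordinates sum to at least $1/2$. Uniform barycentric coordinates have the law of the spacings of $m$ uniform points in $[0,1]$. Hence
$$\frac{\operatorname{vol}_m\tau^*}{\operatorname{vol}_m\tau}\le\binom{m+1}s\,\mathbb P\big(\operatorname{Bin}(m,\tfrac12)<s\big)\le\Big(\frac{en}s\Big)^{2s}2^{-m}\le\vartheta,$$
where $\vartheta=2^\delta e^{-0.49n}$.

By rotation invariance of $D$, we may take $\mathcal W_i$ to be uniformly random. It then meets the linear span of $\tau$ in a uniformly random line. Radial projection onto the unit sphere is $1/r$-Lipschitz outside $r\mathbb B$. The area of the $m$-dimensional unit sphere is
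$$|\mathbb S^m|=\frac{2(2\pi)^{m/2}}{\mathbb E|Z|^m}\ge\frac{2(2\pi)^{m/2}}{\sqrt{m!}}.$$
Consequently,
$$\mathbb P(\mathcal W_i\text{ meets }\tau^*\mid D)\le\frac{2\vartheta\operatorname{vol}_m\tau}{r^m|\mathbb S^m|}\le\frac{\vartheta\sqrt{m!}\,\operatorname{vol}_m\tau}{(\sqrt{2\pi}\,r)^m}.\tag{9}$$

It remains to sum over faces. There are $2^n\binom Nn$ candidate facets, each formed by $n$ independent Gaussian vectors. Their centroid is independent of their differences. The distance $t$ from the origin to their affine hull is therefore independent of the differences and has the law of $|Z|/\sqrt n$. Given the candidate, it is a facet with probability $(1-F(t))^{N-n}$.

Using (8) and substituting $z=F(t)$, we bound the expected number of regular facets by
$$\begin{aligned}
&2^n\binom Nn\int_r^{\bar r-1}\sqrt n\,e^{-(n-1)t^2/2}(1-F(t))^{N-n}\,2\varphi(t)\,dt\\
&\quad\le2^n\binom Nn\sqrt n\,\big(\sqrt{\pi/2}\,\bar r\big)^{n-1}\int_0^1z^{n-1}(1-z)^{N-n}\,dz
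=\frac2{\sqrt n}\big(\sqrt{2\pi}\,\bar r\big)^{n-1}.
\end{aligned}\tag{10}$$
By the same independence, conditioning on being a regular facet does not change the law of the face volumes. The $m$ edges from one vertex of $\tau$ have a Wishart Gram matrix, with $n$ degrees of freedom and covariance $I+\mathbf 1\mathbf 1^T$. Its expected determinant is $(m+1)n!/\delta_i!$. Thus $\mathbb E\operatorname{vol}_m\tau\le\sqrt{n\cdot n!}/m!$.

Each facet has $\binom n{\delta_i-1}$ faces of dimension $m$. Combining these estimates, the failure probability for $\mathcal W_i$ is at most
$$2\binom n{\delta_i-1}\sqrt{\frac{n!}{m!}}\,\big(\sqrt{2\pi}\,\bar r\big)^{\delta_i-1}\Big(\frac{\bar r}r\Big)^m\vartheta\le(2n^3)^\delta e^{-0.48n}.$$
The hypothesis on $n$ makes the sum over $i$ at most $n^{-2}$. ∎

**Lemma 5.** *With probability at least $1-n^{-2}$, the following holds for every $i$ and every $u\in\mathcal N$ with $|P_iu|\ge1-6\epsilon$. Fewer than $s$ columns $a$ of $D$ satisfy both $w_a\ne y_i$ and $|\langle a,u\rangle|\ge t_0-2/n$.*

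*Proof:* Fix $i$ and $u$. If $y_j\ne y_i$, then $|P_ju|\le\kappa+\sqrt{12\epsilon}$, and hence
$$|P_iu|^2-|P_ju|^2\ge(1-\kappa)/2.$$
Condition a column on $\langle a,u\rangle=t$, where $|t|\ge t_0-2/n\ge r$. It has the law of $t'u+X$, where $X$ is standard Gaussian and $t'=t-\langle X,u\rangle$. In this representation,
$$\chi_j(a)=t'^2|P_ju|^2+2t'\langle P_ju,X\rangle+\chi_j(X).$$

Put $\gamma=600\Lambda$. The chi-square bound [7, Lemma 1] gives $|\chi_j(X)|\le2\sqrt{\delta\gamma}+2\gamma$, except with probability $2e^{-\gamma}$. Each of $|\langle X,u\rangle|$ and $|\langle X,P_ju\rangle|$ is at most $\sqrt{2\gamma}$, except with probability $e^{-\gamma}$. All these bounds hold together except with probability $4Le^{-\gamma}\le4n^{-600}$.

When they hold, $|t'|\ge h/2$, and every $j$ in the other class satisfies
$$\chi_i(a)-\chi_j(a)\ge\frac{1-\kappa}2t'^2-4|t'|\sqrt{2\gamma}-4\sqrt{\delta\gamma}-4\gamma>0.$$
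The last inequality uses the lower bound on $\log N$. It follows that $w_a=y_i$.

By (8), $NF(t_0-2/n)\le n^2e^{2(h+1)/n}\le2n^2$. The number of offending columns is thus binomial with mean at most $8n^{-598}\le n^{-500}$. It reaches $s$ with probability at most $n^{-500s}\le n^{-5n}$. A union bound over at most $Ln^{3n}$ pairs $(i,u)$ proves the lemma. ∎

The three lemmas hold together with probability at least $1-6n^{-2}\ge1-1/n$. On this event, $R(D)\le4\sqrt n/r\le\sqrt n$.

Let $x\in\mathcal W_i\cap\partial K$ lie in a facet with outer unit normal $\nu$. By Lemma 3,
$$r\le t_0-1/n\le\langle\nu,x\rangle\le|P_i\nu|\,\frac h{1-4\epsilon}.$$
Hence $|P_i\nu|\ge1-5\epsilon$. The nearest point $u\in\mathcal N$ to $\nu$ satisfies $|P_iu|\ge1-6\epsilon$, and every atom of the facet satisfies $\langle a,u\rangle\ge t_0-2/n$.

By Lemma 5, fewer than $s$ of these atoms have the wrong label. By Lemma 4, their coefficients sum to less than $1/2$. All coefficients sum to one, so $y_iw^Tf(x)>0$. Homogeneity extends this to all nonzero $x\in\mathcal W_i$. ∎

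The condition on $n$ can always be met by appending zeros to the data. Together, Theorems 2 and 3 answer Problem 1 in the following range.

**Corollary 1.** *For each $0<\kappa<1$ there is $C'_\kappa$ such that, if $n\ge C'_\kappa(\delta\log n+\log L)$ and $L\ge(2n)^{100}$, then*
$$\log N^*(n,\delta,L,\kappa)=\Theta_\kappa\big(\sqrt{\delta\log L}+\log L\big).$$

*Proof:* The upper bound is Theorem 3, since $\log(Ln)\le2\log L$. For the lower bound, (2) shows that a random configuration is an admissible instance with probability at least $0.9$. A random dictionary as in Problem 1 therefore succeeds on it with probability at least $0.45$. If $N$ satisfied the bound in Theorem 2, that theorem with $R=n$ would limit this probability to $e^{-n}$. ∎

To compare the encoders, let $\delta\to\infty$ and take a random configuration with $n=\delta^3$ and $L=(2n)^{100}$. By (2), with probability tending to one, all pairs satisfy $\|P_iP_j\|\le\delta^{-2/3}$. A union of orthonormal bases then has the subspace detection property [8], and Theorem 1 applies with $q=300$. The same data therefore admit the following dictionary sizes.

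| Atoms | Encoder | Size |
|---|---|---|
| Bases of the subspaces | ℓ₁ coding | $\delta^{O(1)}$ suffices |
| Gaussian | Rectifier | $\delta^{O(1)}$ suffices |
| Best oblivious choice with $R(D)\le n$, attained by Gaussian atoms | ℓ₁ coding | $\exp(\Theta(\sqrt{\delta\log\delta}))$ is necessary and sufficient |

Theorem 2 does need $L$ to be at least some positive power of $n$. Take $L=\delta$ and $n=10^6L^4(12\delta)^3$. By (2), Theorem 1 applies to a random configuration with $q=1$ and $N=n$. If $G$ is the resulting square Gaussian matrix, its rectifier features are exactly the ℓ₁ codes in the dictionary $D=(G^T)^{-1}$. This dictionary has size $n$, and $R(D)\le\sqrt n\,\|G\|\|G^{-1}\|\le n^2$ with probability tending to one [9].

## V. Related work

The closest work is [1], which posed the separation problem and solved it through subspace detection. Conditions for subspace detection were developed by Elhamifar and Vidal [8] and You and Vidal [10], and an exact characterization was given by Kaba et al. [11]. Those results concern atoms lying on the subspaces, so they do not apply to oblivious dictionaries.

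Separation by random neural features is studied in [12], [13], [14]. In particular, Xu et al. [13] separate two subspaces with polynomially many quadratic features. Theorem 1 follows the sampling method of Rahimi and Recht [15], and we include it for comparison. Dasgupta and Tosh [16] analyze random winner-take-all codes. They prove approximation rates of order $N^{-1/(n-1)}$, with a lower bound for a single winner. These works do not bound the dictionary size needed to separate ℓ₁ codes.

The square root in our exponent has a precedent in the vector-in-subspace communication problem. Raz's protocol [17] chooses, among $2^{O(\sqrt n)}$ random vectors, the one best correlated with the input, and labels it by the nearer subspace. Our weights in Section IV-B use this idea. Hypercontractive lower bounds for this and related problems appear in [18], [19], and Lemma 2 is in their spirit. See [20] for recent work on the interactive problem.

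Those communication results concern bounded-error protocols. Exact separation requires two further arguments. The lower bound must handle arbitrarily small margins, which is the role of Lemma 1 and the pruning. The upper bound must control the ℓ₁ minimizer at all points simultaneously, which is the role of Lemma 4. The facet count (10) is a classical Gaussian polytope computation; see [21].

## VI. Discussion and open questions

In the range of Theorem 3, sparse coding produces linear separability without any adaptation of the atoms. In the range of Corollary 1, Gaussian atoms are optimal among well-conditioned oblivious dictionaries, up to the constant in the exponent. The comparison with the rectifier shows that ℓ₁ coding can nevertheless be an expensive way to obtain separability.

Several questions remain. We do not know whether very ill-conditioned dictionaries can evade Theorem 2, or whether the bound persists when a constant fraction of the points may be misclassified. The exponent $50$ has not been optimized, and the true threshold for $L$ in terms of $n$ is open. So are the sharp dependence on $\kappa$ and the need for the factor $\log n$ in Theorem 3. Finally, our lower bound concerns oblivious classification and does not settle the question in [1] on the size of adapted dictionaries with the subspace detection property.
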